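\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Random Walk Addressing: Gradient Steps Can Fit More Labels than Weights in Very Deep $\tanh$ Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a very deep random network, the log-norm of the back-propagated gradient performs a random walk. Its fluctuations are usually seen as an obstacle to training, to be suppressed by widening the layers. We show that they allow gradient steps to store far more labels than the network has weights. We consider $\tanh$ networks of depth $D$ and width $N$ polylogarithmic in $D$, with independent Gaussian weights and any fixed gain above one. The inputs are independent and Gaussian, or are arbitrary normalized points with a little Gaussian noise added, and the labels lie in $[-1,1]$. Training takes one gradient step with a line search per example, always choosing the unvisited example with the smallest gradient. It changes the first $D/N$ layers, with learning rates that are exponential in depth. We prove that, in exact arithmetic, a network with $P$ weights trained in this way fits all but a vanishing fraction of $P^{3/2}/\mathrm{polylog}\,P$ labels to superpolynomial accuracy. With high probability it fits all of $P^{3/4}/\mathrm{polylog}\,P$ labels. The reason is that the position and height of the peak of an example's walk act as an address, and there are about $D^{3/2}$ addresses.
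\end{abstract}

\section{Introduction}

Back-propagated gradients tend to grow or shrink exponentially with depth \citep{hochreiter,bengio}. \citet{sussillo} observed that in a feedforward network with independent random layers, the log-norm of the gradient is a random walk. They proposed choosing the gain $g$ to remove its drift, and increasing the width $N$ to reduce its fluctuations, which are of size $\sqrt{D/N}$ at depth $D$. They then spread a fixed number of parameters over more and more layers and measured the training error. Very deep networks could be trained, and a learning rate that varied exponentially with depth mattered greatly. Depth did not lower the training error, however, and they left open whether any task can make use of it.

The walk itself is now well studied. Mean-field theory gives its drift at infinite width \citep{poole,schoenholz}. There are limit theorems for linear and rectified networks \citep{haninnica,kogler}, and \citet{caesar} computes the drift and variance to order $1/N$ for smooth nonlinearities. For deep linear networks with the usual Gaussian scalings, gradient descent is efficient when the width grows in proportion to the depth \citep{duhu} and exponentially slow when it is much smaller \citep{shamir,hu}.

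There is one thing that deep, narrow networks are known to do much better than shallow ones, which is to store labels. With weights chosen by hand, $m$ separated examples can be memorized with about $m^{2/3}$ parameters \citep{park}, and even with about $m^{1/2}$ \citep{vardi,yang}. These constructions write many labels into the digits of each weight, as does the chaotic one-parameter model of \citet{piantadosi}. Guarantees for gradient-based training from a random initialization stop well short of this. Early ones needed widths polynomial in $m$ \citep{du,allenzhu}, and the most economical need at least $m$ weights \citep{kawaguchi,daniely,bombari}. \citet{chatterjee} allows narrow layers, but needs input dimension at least $m$. The main tool in this area is linearization in the weights \citep{jacot,chizat}, and it cannot go further. An affine model with $P$ parameters produces at most $(em/P)^P$ sign patterns on $m\ge P$ points, so for $P=o(m)$ it gets only a fraction $1/2+o(1)$ of random binary labels right.

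Here we prove that gradient steps from the Gaussian initialization can fit a fraction $1-o(1)$ of $m$ bounded labels with only $m^{2/3}\,\mathrm{polylog}\,m$ weights. The result is for $\tanh$ networks with gain $g>1$, polylogarithmic width and inputs containing a little Gaussian noise. It uses a line search, a greedy order of the examples and exact arithmetic. The output is not rescaled or centered. To our knowledge this is the first guarantee for gradient-based training from a standard random initialization with more labels than weights.

The idea is to remove the drift of the walk with the learning rates instead of the gain, and to keep the fluctuations. For $g>1$, different examples have nearly independent walks. The gradient of each example is concentrated near the layer where its walk peaks, and the height of the peak determines how small a change of weights suffices to fit that example. The position therefore selects a layer, and the height selects a digit of that layer's weights. Up to powers of $N$ there are $D$ positions and $\sqrt D$ heights. If the coarse digits are written first, a fitted example can be disturbed only by another example with nearly the same address. We call this procedure \textbf{Random Walk Addressing}.

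\section{Analysis and Proposed Training Procedure}

\subsection{The Network, the Procedure and the Guarantee}

We study networks of the form
\begin{equation}
a_d=gW_dh_{d-1},\qquad h_d=\phi(a_d)\quad(1\le d\le D),\qquad f=g\,w^Th_D,
\end{equation}
with $\phi=\tanh$, input $h_0=x\in\R^N$ and a fixed gain $g>1$. The entries of the $N\times N$ matrices $W_d$ and of $w\in\R^N$ are initially independent $\mathcal N(0,1/N)$ variables. There are $P=DN^2+N$ weights, denoted together by $\theta$, with initial value $\theta_0$. We write $\delta_d=\partial f/\partial a_d$, so that $\nabla_{W_d}f=g\,\delta_dh_{d-1}^T$.

Let $\zeta$ be standard normal, let $q$ be the positive solution of $q=g^2\E\phi(\sqrt q\zeta)^2$, and put $u=\sqrt q\zeta$. Let $\pi_j$ be the squared Hermite coefficients of $\phi(\sqrt q\,\cdot)$, normalized to sum to one. They vanish for even $j$. We will use
\begin{equation}\label{eq:constants}
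\pi_1=g^2(\E\phi'(u))^2<1,\qquad \chi=g^2\E\phi'(u)^2=\sum_jj\pi_j>1,\qquad
\vartheta=\frac{\E[u\phi'(u)\phi(u)]}{\E\phi(u)^2}\in(0,1).
\end{equation}
The first two inequalities hold because $\phi$ is not linear, and the last because $0<t\phi'(t)<\phi(t)$ for $t>0$.

\paragraph{Data.} The examples $(x_i,y_i)$, $1\le i\le m$, are independent of each other and of $\theta_0$. We assume
\begin{equation}\label{eq:data}
|y_i|\le1,\qquad x_i\sim\nu_i=\mathcal N(\bar x_i,\sigma^2I_N),\qquad \sigma\ge1/D,\qquad g^2\,\E|x_i|^2=qN .
\end{equation}
The last condition fixes the input scale. The centers $\bar x_i$ are otherwise arbitrary, and $y_i$ may depend on $x_i$ in any way.

\paragraph{Learning rates.} Let $Z=|\delta_1|^2$ for a random network and a fixed input with $g^2|x|^2=qN$. Choose any number $\gamma$ with
\begin{equation}\label{eq:gamma}
|D\ln\gamma-\operatorname{median}(\ln Z)|\le\sqrt D .
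\end{equation}
We will see that $\gamma=Z^{1/D}$, measured by one backward pass in an independent copy of the network, qualifies with high probability. The first $J=\lfloor D/N\rfloor$ layers are trained, and layer $d$ has a learning rate proportional to $\gamma^d$. The \emph{profile} $X_d$ and the \emph{level} $M$ of an input are defined by
\begin{equation}
e^{2X_d(\theta,x)}=\gamma^d\,\|\nabla_{W_d}f(\theta,x)\|^2,\qquad e^{2M(\theta,x)}=\sum_{d=1}^Je^{2X_d(\theta,x)} .
\end{equation}
Thus $e^M$ is the norm of the gradient, weighted by the learning rates.

\paragraph{Procedure.} Put $L=\ln^2D$ and $G=C_1L$, where $C_1$ is a constant. For $r=0,\dots,m-1$, choose the unvisited example $i$ with the smallest level $M(\theta_r,x_i)$, breaking ties by index. Obtain $\theta_{r+1}$ by the step
\begin{equation}\label{eq:step}
W_d\ \leftarrow\ W_d+\tau\,\operatorname{sgn}(y_i-f)\,e^{-2M}\gamma^d\,\nabla_{W_d}f\qquad(d\le J),
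\end{equation}
with everything on the right evaluated at $(\theta_r,x_i)$. This is a gradient descent step on the squared error of example $i$. The choice $\tau=|y_i-f|$ would be a step of Polyak type \citep{loizou}. We choose $\tau$ by a line search instead: draw $\tau$ uniformly from $[0,e^G]$ until the residual changes sign, then bisect until its size is at most $e^{-L}/2$. We take $\tau=0$ if the residual is already that small, or if the search has not ended after $L^2$ evaluations. The whole procedure uses $O(m^2+mL^2)$ forward and backward passes.

\begin{theorem}\label{thm}
For every $g>1$ there are constants $C_0,C_1$ with the following property. Suppose that $D\ge C_0$, $N\ge C_0\ln^6D$ and $mN^{11}\le D^{3/2}$, and that (\ref{eq:data}) and (\ref{eq:gamma}) hold. Then the procedure, run in exact arithmetic, satisfies
\[
\E\,\#\bigl\{i:\ |f(\theta_m,x_i)-y_i|>D^{-\ln D}\bigr\}\ \le\ \frac{m^2N^{11}}{D^{3/2}} .
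\]
The expectation is over the initial weights, the data and the line searches.
\end{theorem}

Take $N=\lceil C_0\ln^6D\rceil$, so that $P$ and $D$ agree up to logarithmic factors. The expected fraction of examples that are not fitted then tends to zero for $m$ up to $P^{3/2}/\mathrm{polylog}\,P$. For $m$ up to $P^{3/4}/\mathrm{polylog}\,P$, every example is fitted with probability tending to one.

\paragraph{Conventions.} Put $\eps=\sqrt{L/N}$. The hypotheses give $\eps L\le C_0^{-1/2}$, $N\le D^{1/7}$ and $m\le D^{3/2}$. Constants $C,c>0$ depend only on $g$ and may change from line to line. Those in bounds of the form $e^{CL}$ or $O(L)$ are fixed before $C_1$, and $C_0$ is chosen last. The notation $o(\cdot)$ refers to $D\to\infty$, and $\hat v=v/|v|$. An event holds \emph{almost always} if it has probability at least $1-e^{-15L}$. We make each elementary tail estimate with failure probability $e^{-20L}$, so unions over $D^{O(1)}$ of them need no comment. For example, by Bernstein's inequality an average of $N$ independent sub-exponential variables is almost always within $C\eps$ of its mean. Standard bounds on the extreme singular values of Gaussian matrices show that almost always
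\begin{equation}\label{eq:norms}
|w|\le3,\qquad\|W_d\|\le3,\qquad\|W_d^{-1}\|\le e^{\sqrt N}\qquad\text{for all }d .
\end{equation}
The rest of this section concerns the network at $\theta_0$. The input is drawn from one of the $\nu_i$, or is fixed with $g^2|x|^2=qN$.

\subsection{The Random Walk for One Input}

It is convenient to run the walk forward. Let $v_0$ be an independent uniform unit vector, shared by all inputs, and set
\[
A_{n,d}=\partial h_n/\partial h_d,\qquad v_d=A_{d,0}v_0,\qquad S_d=\ln|v_d| .
\]
The \emph{state} at layer $d$ is the pair $Q_d=g^2|h_d|^2/N$, $c_d=\hat h_d\cdot\hat v_d$. The \emph{noise} of layer $d$ is the pair $z_d=\sqrt NW_d\hat h_{d-1}$, $\xi_d=\sqrt NW_du_{d-1}$, where $u_{d-1}$ is the unit vector along the part of $v_{d-1}$ orthogonal to $h_{d-1}$. The vectors $z_d,\xi_d$ are independent standard Gaussians in $\R^N$. The old state and the noise determine the new state and the step $Y=S_d-S_{d-1}$:
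\begin{equation}\label{eq:chain}
Q_+=g^2\av{\phi^2},\qquad c_+=\frac{\av{\phi\phi'b}}{\sqrt{\av{\phi^2}\av{\phi'^2b^2}}},\qquad Y=\tfrac12\ln\bigl(g^2\av{\phi'^2b^2}\bigr).
\end{equation}
Here $\av\cdot$ is the average over the $N$ coordinates, $\phi$ and $\phi'$ are evaluated at $\sqrt Qz$, and $b=cz+\sqrt{1-c^2}\,\xi$. \citet{caesar} uses the same chain in other coordinates.

At $(Q,c)=(q,0)$, the three averages in (\ref{eq:chain}) and their first derivatives have the form $\av{\psi(z)\xi^j}$ with $\psi$ bounded and $j\in\{0,1,2\}$. Call the noise \emph{good} if each of these finitely many averages, and also $\av{z^2}$ and $\av{\xi^2}$, is within $C\eps$ of its mean. For good noise the second derivatives of the three averages are bounded near $(q,0)$. At $(q,0)$ the new state is $(q,0)+O(\eps)$, and the Jacobian of the state map is $\operatorname{diag}(\vartheta,\vartheta/\sqrt\chi)+O(\eps)$.

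It follows that there is a box $\mathcal R=\{|Q-q|\le C\eps,\ |c|\le C\eps\}$ which every good noise maps into itself with a margin of $\eps$, contracting the maximum norm by a factor $(1+\vartheta)/2$. Let $\partial_\varrho$ denote the derivative under the scaling $\xi\mapsto e^\varrho\xi$. On $\mathcal R$ we have
\begin{equation}\label{eq:derivs}
Y=\tfrac12\ln\chi+O(\eps),\quad \partial_QY=O(1),\quad\partial_cY=O(\eps),\quad\partial_\varrho Y=1+O(\eps),\quad\partial_\varrho c_+=O(1).
\end{equation}
Note also that $Q_+$ depends on neither $c$ nor $\xi$. An input is \emph{tame} if its initial state is in $\mathcal R$ and all its noise is good. With the constants taken large enough, this holds almost always. For a tame input every step of $S$ lies between two positive constants.

\begin{lemma}\label{lem:walk}
Condition the noise of each layer on being good. The chain has a stationary version, with mean step $\lambda=\frac12\ln\chi+O(\eps)$. Start it from any state in $\mathcal R$, or in stationarity, and let $T$ be the sum of $n\le D$ steps.
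\begin{enumerate}
\item[(a)] Changing the starting state, with the noise fixed, changes $T$ by $O(\eps)$.
\item[(b)] $\E T=\lambda n+O(\eps)$, and $T-\E T$ is sub-Gaussian with variance parameter $C\eps^2n$.
\item[(c)] $\Pr(s\le T\le s+1)\le C\sqrt{N/n}$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating the contractions from the infinite past gives the stationary version. Part (a) holds because $Y$ is Lipschitz in the state and differences of states decay geometrically. By (a) and (\ref{eq:derivs}), changing the noise of one layer changes $T$ by $O(\eps)$. The bounded differences inequality and (a) give (b).

For (c), fix the starting state and undo the conditioning, at the cost of a factor of at most two. Write the concatenation of the $n$ vectors $\xi_d$ as $e^\varrho\Xi$ with $|\Xi|=1$. Then $\varrho$ is independent of $\Xi$ and the $z_d$, and has density at most $C\sqrt{Nn}$. Fix $\Xi$ and the $z_d$. Each average in the definition of good noise is monotone in $\varrho$, so the values of $\varrho$ that make all the noise good form an interval. On this interval, scaling one $\xi_d$ changes its own step at rate $1+O(\eps)$. It reaches the later steps only through $c$, so it changes their sum at rate $O(\eps)$. Hence $dT/d\varrho\ge n/2$, and the event confines $\varrho$ to an interval of length $2/n$.
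\end{proof}

Almost always $S_D=\lambda D+O(\eps\sqrt{LD})=\lambda D+o(\sqrt D)$. Property (R2) below, whose proof does not involve $\gamma$, gives $\ln Z=2S_D+O(L)$. This justifies the measurement of $\gamma$ described above. With $\mu=\frac12\ln\gamma$, it also shows that (\ref{eq:gamma}) implies
\begin{equation}\label{eq:mu}
|\mu-\lambda|\le D^{-1/2}.
\end{equation}

\subsection{Calculation of the Number of Addresses}

Let $H$ be a constant multiple of $G$, to be fixed in Section \ref{sec:error}. For an input $x$ define
\begin{equation}
U_d=S_d-\mu d,\qquad U_*=\min_{1\le d\le J}U_d,\qquad I(x)=\{1\le d\le J:U_d\le U_*+H\},\qquad\Lambda(x)=S_D-U_* .
\end{equation}
We will find that $X_d=S_D-U_d+O(L)$. So $I(x)$ records the position of the peak of the profile and $\Lambda(x)$ records its height. Together they form the address of $x$.

\begin{lemma}\label{lem:address}
Put $p_d=N^4/\sqrt{d(J+1-d)}$. For the stationary chain, every $1\le d\le J$ and every $s$,
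\[
\Pr(d\in I)\le Cp_d,\qquad\Pr(d\in I,\ s\le\Lambda\le s+1)\le Cp_d\sqrt{N/D}.
\]
The same bounds hold with $2H$ in place of $H$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:walk}(a), the partial sums over an interval of layers agree to within $O(\eps)$ with those of the chain restarted from $(q,0)$ at its beginning. These depend only on the noise in the interval. Disjoint intervals are therefore independent, up to errors $O(\eps)$ in the sums.

We first bound $\alpha_n=\Pr(U_j\ge-3H\text{ for }0\le j\le n)$ for $1\le n\le J$. Let $\ell=\lceil C'NH^2\rceil$ with $C'$ a large constant. By Lemma \ref{lem:walk} and (\ref{eq:mu}),
\[
|\E U_\ell|\le1,\qquad\E|U_\ell|\ge c\sqrt{\ell/N}\ge20H,\qquad\E U_\ell^2\le CL\ell/N .
\]
Since $(\E|U_\ell|-1)/2\le\E U_\ell^+\le4H+(\E U_\ell^2\,\Pr(U_\ell\ge4H))^{1/2}$, we get $\Pr(U_\ell\ge4H)\ge c/L$.

Call a time $t$ a rung if $U_j\ge U_t+1$ for all $j\in[t+\ell,t+\ell+n]$. By stationarity and the independence just noted, each $t$ is a rung with probability at least $c\alpha_n/L$. Among the multiples of $\ell$ in $[0,n]$, the walk $U$ rises by at least one from each rung to the next. So the number of these rungs is at most $1+2\max_{j\le n}|U_j|$. By Lemma \ref{lem:walk}(b) and (\ref{eq:mu}), this has mean at most $C\sqrt n$. Thus $(n/\ell)\,c\alpha_n/L\le C\sqrt n$, and
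\[
\alpha_n\le CNL^3/\sqrt n\le N^2/\sqrt n .
\]
The same argument applies to the walk read backward from any layer.

If $d\in I$, then $U$ stays above $U_d-H$ for $d-1$ steps backward and $J-d$ steps forward. Multiplying the two bounds gives the first claim, with room to replace $H$ by $2H$. For the second, write $\Lambda=(S_D-S_J)+(S_J-U_*)$. Condition on the chain up to layer $J$ and apply Lemma \ref{lem:walk}(c) to $S_D-S_J$.
\end{proof}

\subsection{Different Inputs in the Same Network}

Lemma \ref{lem:address} averages over networks, but all the examples pass through one network. We now show that a single network spreads its inputs just as evenly. The first step is a finite-width form of the decorrelation described by \citet{poole}.

\begin{lemma}\label{lem:pair}
Let $h,h'$ be vectors at some layer, independent of the later weights. Suppose that $Q,Q'=q+O(\eps)$ and that the sine of their angle is at least $e^{-CL}$. Almost always, after $O(L)$ further layers the cosine between their images is $O(\eps)$, and it stays so. If they carry tangent vectors $v,v'$ with states in $\mathcal R$, the same holds for all four cosines between $\{h,v\}$ and $\{h',v'\}$.
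\end{lemma}

\begin{proof}
Almost always $Q$ and $Q'$ remain $q+O(\eps)$. Let $\rho$ be the current cosine. The next layer is
\[
h_+=\phi(\sqrt Qz),\qquad h'_+=\phi\bigl(\sqrt{Q'}(\rho z+\sqrt{1-\rho^2}\,z^\circ)\bigr),
\]
with $z,z^\circ$ independent standard Gaussian vectors.

Suppose $\rho^2\ge1/2$, and let $V=(h'_+-\E[h'_+\mid z])/\sqrt{1-\rho^2}$. Its coordinates are i.i.d. Given $z$, they are independent, centered and uniformly sub-Gaussian, since each is a Lipschitz function of one Gaussian. In the Hermite expansion of $\E V_1^2$, the $j$th squared coefficient is multiplied by $(1-\rho^{2j})/(1-\rho^2)$. This equals $1$ for $j=1$ and is at least $3/2$ for $j\ge3$. So almost always
\[
|V|^2\ge\bigl(1+\tfrac12(1-\pi_1)-C\eps\bigr)|h'_+|^2 .
\]
The span of $h_+$ and $\E[h'_+\mid z]$ is determined by $z$, and the projection of $V$ on it almost always has squared norm at most $CL$. Therefore
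\[
(1-\rho_+^2)|h'_+|^2=\operatorname{dist}(h'_+,\R h_+)^2\ge(1-\rho^2)(|V|^2-CL).
\]
So $1-\rho^2$ grows by a factor $1+c$ per layer, and reaches $1/2$ in $O(L)$ layers.

Once $\rho^2\le1/2$, we use $\rho_+=\sum_j\pi_j\rho^j+O(\eps)$, which gives $|\rho_+|\le\frac12(1+\pi_1)|\rho|+C\eps$. After $O(\ln N)$ more layers, $\rho=O(\eps)$ from then on. Gaussian integration by parts and concentration now give
\[
\hat v_+\cdot\hat h'_+=\frac{\pi_1}{\sqrt\chi}\;\hat v\cdot\hat h'+O(\eps),
\]
and likewise with the inputs exchanged. When these two cosines are $O(\eps)$, the same calculation gives $\hat v_+\cdot\hat v'_+=(\pi_1/\chi)\,\hat v\cdot\hat v'+O(\eps)$. Both recursions contract by (\ref{eq:constants}).
\end{proof}

We use the Gaussian H\"older inequality of \citet[Theorem 1]{chen}, which extends Nelson's hypercontractivity. If standard Gaussian vectors $\zeta_1,\dots,\zeta_k$ are jointly Gaussian with covariance at most $p$ times the identity, then for nonnegative measurable functions $F_a$,
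\begin{equation}\label{eq:holder}
\E\prod_aF_a(\zeta_a)^{1/p}\le\prod_a\bigl(\E F_a(\zeta_a)\bigr)^{1/p}.
\end{equation}

\begin{lemma}\label{lem:quenched}
With probability at least $1-D^{-5}$ over $(\theta_0,v_0)$, for all $i$, all $d\le J$ and all integers $s$,
\[
\nu_i(x\text{ tame},\ d\in I(x))\le Cp_d,\qquad
\nu_i(x\text{ tame},\ d\in I(x),\ s\le\Lambda(x)\le s+1)\le Cp_d\sqrt{N/D}.
\]
\end{lemma}

\begin{proof}
Let $E$ be one of these sets of inputs, and let $\bar p\ge D^{-2}$ be the corresponding bound from Lemma \ref{lem:address}. Draw $k=\lceil\ln D\rceil$ independent inputs from $\nu_i$. The probability that all lie in $E$ is $\E\,\nu_i(E)^k$. Since $\sigma\ge1/D$, the inputs almost always satisfy the hypotheses of Lemma \ref{lem:pair} in pairs. Hence there is $d_0=O(L)$ such that almost always, at every layer from $d_0$ on, the Gram matrix of their $2k$ unit vectors $\hat h_d,u_d$ has norm at most $p=1+Ck\eps$.

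For a tame input, replace the first $d_0$ steps of the walk by $\lambda$ and restart the chain from $(q,0)$ at layer $d_0$. This changes the walk by $O(\eps d_0)=O(1)$. So $x\in E$ implies an event $E'$ that depends only on that input's own noise after layer $d_0$. Namely, this noise is good, and the modified walk has the stated address up to $O(1)$. The same modification changes the stationary walk by $O(1)$, so Lemma \ref{lem:address} gives $\Pr(E')\le C\bar p$.

Let $F^a_d$ be the conditional probability of $E'$ for input $a$, given its own noise up to layer $d$. Given all earlier layers, the noises of the $k$ inputs at layer $d$ are jointly Gaussian. Their covariance is the Gram matrix at layer $d-1$, tensored with $I_N$. By (\ref{eq:holder}), the product $\prod_a(F_d^a)^{1/p}$ is a supermartingale for $d\ge d_0$, provided we set it to zero after the Gram bound first fails. Consequently
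\[
\E\,\nu_i(E)^k\le(C\bar p)^{k/p}+e^{-15L}\le(C\bar p)^k,
\]
where we used $(p-1)\ln D=O(1)$ and $\bar p^k\ge e^{-3L}$. Markov's inequality gives $\nu_i(E)\le Ce^{10}\bar p$ except with probability $D^{-10}$. Tame inputs have $|\Lambda|\le CD$, so there are at most $D^4$ sets to consider.
\end{proof}

\subsection{The Response to Small Perturbations}

Put $n_0=\lfloor D/2\rfloor$, and let $\mathcal F_d$ be the map from $h_d$ to the output. An input is \emph{regular} if it is tame, (\ref{eq:norms}) holds, and it has the following four properties.
\begin{enumerate}
\item[(R1)] $|S_n-S_d-\lambda(n-d)|\le\sqrt{n-d}$ for all $d\le n$.
\item[(R2)] $e^{S_n-S_d}\le\|A_{n,d}\|\le e^{CL}e^{S_n-S_d}$ for all $d\le n$. Both $\ln|\nabla_{h_d}f|$ and $\ln|\delta_d|$ equal $S_D-S_d+O(L)$.
\item[(R3)] $\|\Pi_{n_0}A_{n_0,J}\|\le e^{-cD/N}e^{S_{n_0}-S_J}$, where $\Pi_d$ projects onto the orthogonal complement of $v_d$.
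\item[(R4)] Whenever $e^{G/2}\le|\beta|e^{S_D-S_{n_0}}\le e^{2G}$, the function $t\mapsto\mathcal F_{n_0}(h_{n_0}+t\beta\hat v_{n_0})$ is above $2$ on a subset of $[0,1]$ of measure at least $c$, and below $-2$ on another such subset.
\end{enumerate}
The last two properties will make the line search work. By (R3), a perturbation of the trained layers arrives at the middle of the network along $v_{n_0}$. By (R4), moving in that direction sweeps the output through every possible label.

\begin{lemma}\label{lem:r123}
Properties (R1), (R2) and (R3) hold almost always.
\end{lemma}

\begin{proof}
Property (R1) follows from Lemma \ref{lem:walk}(b).

The lower bound in (R2) holds because $A_{n,d}v_d=v_n$. For the upper bound let $\Phi_d=\operatorname{diag}\phi'(a_d)$ and $B=A_{n,d}\Phi_d$. Then $\|A_{n,d-1}\|\le3g\|B\|$ and
\[
e^{S_n-S_{d-1}}=gN^{-1/2}\bigl|B\bigl(c_{d-1}z_d+(1-c_{d-1}^2)^{1/2}\xi_d\bigr)\bigr| .
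\]
The vector $\xi_d$ is independent of $(B,z_d,c_{d-1})$. Its Gaussian component along the top right singular vector of $B$ almost always makes the right side at least $e^{-CL}\|B\|$. In the same way, since $w$ is independent of $A_{D,d}$, the norm $|\nabla_{h_d}f|=g|A_{D,d}^Tw|$ is within a factor $e^{CL}$ of $\|A_{D,d}\|$. Finally, $|\nabla_{h_{d-1}}f|/(3g)\le|\delta_d|\le|\nabla_{h_d}f|$.

For (R3), choose an orthonormal basis of $v_J^\perp$ whose vectors all have the same inner product with $\hat h_J$. This inner product is at most $(N-1)^{-1/2}$ in size. Take a basis vector $v'_J$ and put
\[
v'_d=\Pi_dA_{d,d-1}v'_{d-1}=\Pi_dA_{d,J}v'_J .
\]
Let $\beta_d$ be the cosine between $v_d$ and $A_{d,d-1}v'_{d-1}$. The pair $(h,v')$ has its own noise $(z_d,\xi'_d)$, again a sequence of independent standard Gaussians. It evolves by (\ref{eq:chain}) followed by the projection $\Pi_d$.

While both states are in $\mathcal R$, concentration and $v'_{d-1}\perp v_{d-1}$ give $\beta_d=O(\eps)$. The projection then changes the cosine with $h_d$ by $O(\eps^2)$, which keeps the state in $\mathcal R$. It also adds $\frac12\ln(1-\beta_d^2)$ to the step. By contraction, the cosine stays within $O(\eps^2)$ of that of the chain run with the same noise and no projections. Since $\partial_cY=O(\eps)$, the values of $Y$ in the two chains differ by $O(\eps^3)$. The unprojected chain and $S$ both obey (R1), so
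\begin{equation}\label{eq:gap}
\ln|v'_{n_0}|-(S_{n_0}-S_J)\le2\sqrt D+C\eps^3D-\tfrac12\sum_{J<d\le n_0}\beta_d^2 .
\end{equation}
To bound the sum from below, put $b=\sqrt NW_d\hat v_{d-1}$ and $b'=\sqrt NW_d\hat v'_{d-1}$. Given the earlier layers and a good $(z_d,\xi_d)$, the product $\Phi_db\cdot\Phi_db'$ is Gaussian with variance at least
\[
\tfrac12|\Phi_d^2b|^2\ge\frac{|\Phi_db|^4}{2|b|^2}\ge cN .
\]
So it exceeds $c\sqrt N$ in size with conditional probability at least $1/2$. Almost always $|\Phi_db||\Phi_db'|\le CN$, and Azuma's inequality gives $\sum\beta_d^2\ge cD/N$. This dominates (\ref{eq:gap}), because $\eps^3\le C_0^{-1/2}/N$ and $N\le D^{1/7}$. Summing over the basis proves (R3).
\end{proof}

\begin{lemma}\label{lem:stable}
Let an input be tame and satisfy (\ref{eq:norms}) and (R2). For $d<n$, let $T_{n,d}(p)$ be the change in $h_n$ caused by adding a vector $p$ to $h_d$. There is a constant $C_2$ such that, with $R_{n,d}=e^{-C_2L}e^{S_d-S_n}$:
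\begin{enumerate}
\item[(a)] On the ball $|p|\le R_{n,d}$, the first and second derivatives of $T_{n,d}$ have norms at most $C/R_{n,d}$ and $C/R_{n,d}^2$.
\item[(b)] For $d\le n_0$, the map $\mathcal F_d$ has Lipschitz constant at most $e^{CG}e^{S_D-S_d}$ on the ball of radius $e^{2G}e^{S_d-S_D}$ about $h_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Allow complex $p$ with $|p|\le2R_{n,d}$, and let $p_j$ be the change at layer $j$. While $|p_{j-1}|\le c$, the layer map is holomorphic and $p_j=A_{j,j-1}p_{j-1}+O(|p_{j-1}|^2)$. Let $K=e^{CL}$ be the factor in (R2), and put $t_j=|p|e^{S_j-S_d}$. Suppose that $|p_i|\le2Kt_i$ for $d\le i<j$. Since the $t_i$ grow geometrically,
\[
|p_j|\le Kt_j+C\sum_{d<i\le j}Ke^{S_j-S_i}(Kt_{i-1})^2\le Kt_j+CK^3t_j^2\le2Kt_j,
\]
provided $C_2$ is large. By induction, $T_{n,d}$ is holomorphic and bounded by $1$ on this ball. Cauchy's estimates give (a).

For (b), take $n=D-\lceil CG\rceil$ with $C$ so large that the stated radius is at most $R_{n,d}$. Use (a) up to layer $n$, and the Lipschitz constant $3g$ for each remaining layer.
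\end{proof}

\begin{lemma}\label{lem:regular}
An input drawn from $\nu_i$ is regular with probability at least $1-e^{-10L}$ over the input and $(\theta_0,v_0)$.
\end{lemma}

\begin{proof}
Only (R4) remains. At the cost of halving $c$ and the lower end of the range, it suffices to treat the $O(D)$ values $\beta=\pm2^{-j}$ that can lie in the range. Fix one. Let $E$ be the event that all the other conditions for regularity hold and that $\beta$ is in the range.

Draw $k=\lceil C'L\rceil$ independent uniform points $t_a\in[0,1]$, and follow the vectors $h_{n_0}+t_a\beta\hat v_{n_0}$ through the network. Almost always the $t_a$ are $e^{-21L}$ apart. Put $C_3=2C_2+30$, and let $n$ be the first layer after $n_0$ with $|\beta|e^{S_n-S_{n_0}}\ge e^{-C_3L}$. This is a stopping time. On $E$ we have $D-n\ge cG$, and by Lemma \ref{lem:stable}(a) the $k$ images at layer $n$ are
\[
h_n+t_a\beta e^{S_n-S_{n_0}}\hat v_n+O(e^{2C_2L-2C_3L}).
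\]
As $v_n$ is nearly orthogonal to $h_n$, the sines of their pairwise angles are at least $e^{-CL}$. This separation is an event determined by layer $n$, so Lemma \ref{lem:pair} applies from there on. If $C_1$ is large, the images at layer $D$ have pairwise cosines $O(\eps)$ and $Q=q+O(\eps)$, outside an event of probability $e^{-15L}$.

Given such images, the $k$ outputs are centered Gaussians with variances close to $q$. Their correlation matrix has norm at most $1+Ck\eps\le2$. By (\ref{eq:holder}), they are all at most $2$ with probability at most $e^{-ck}\le e^{-15L}$, for $C'$ large. Let $\alpha$ be the measure of the set of $t$ for which the output exceeds $2$. We have shown that $\E[1_E(1-\alpha)^k]\le3e^{-15L}$. Choose $c$ with $(1-c)^k\ge e^{-L}$. Then $\Pr(E,\ \alpha<c)\le3e^{-14L}$. The threshold $-2$ is treated in the same way, and a union bound over $\beta$ finishes the proof.
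\end{proof}

\section{Results of Training with Random Walk Addressing}

\subsection{Changes of the Weights as Changes of the Input}

Training moves the weights very little, but enough to change the outputs of unvisited examples completely. The trained weights are also not Gaussian, so Section 2 does not apply to them directly. We deal with this by transferring the change from the weights to the input.

Assume (\ref{eq:norms}). Let $\mathcal B$ be the set of $\theta$ that differ from $\theta_0$ only in the first $J$ layers, by at most $e^{-\lambda D/2}$ in the norm of each. The objects $S,U,I,\Lambda,A_{n,d},\mathcal F_d$ and the word ``regular'' always refer to $\theta_0$.

\begin{lemma}\label{lem:transfer}
For $\theta\in\mathcal B$ and $|x|\le\sqrt N$ there is a unique point $\Psi_\theta(x)$ with $h_J(\theta_0,\Psi_\theta(x))=h_J(\theta,x)$. For every $i$ and every Borel set $E$,
\begin{equation}\label{eq:transfer}
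\nu_i\bigl(|x|\le\sqrt N,\ \Psi_\theta(x)\in E\bigr)\le2\nu_i(E).
\end{equation}
Any Jacobian between two of the first $J$ layers stretches each vector by the same factor, up to $1+o(1)$, at $(\theta,x)$, $(\theta_0,x)$ and $(\theta_0,\Psi_\theta(x))$.
\end{lemma}

\begin{proof}
For $\theta\in\mathcal B$ and $|x|\le2\sqrt N$, all pre-activations are $O(\sqrt N)$, so $\phi'\ge e^{-C\sqrt N}$. By (\ref{eq:norms}), the Jacobians within the first $J$ layers and their inverses have norms at most $e^{CJ\sqrt N}=e^{o(D)}$. So do the first and second derivatives of these layers with respect to $(\theta,x)$.

The map $x\mapsto h_J$ is injective for every $\theta\in\mathcal B$, and $|h_J(\theta,x)-h_J(\theta_0,x)|\le e^{-\lambda D/2+o(D)}$. The inverse function theorem, with the bounds just stated, gives $\Psi_\theta$ and shows that
\[
|\Psi_\theta(x)-x|+\|\partial_x\Psi_\theta(x)-I_N\|\le e^{-\lambda D/2+o(D)} .
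\]
Thus $\Psi_\theta$ is injective with determinant $1+o(1)$. Since $\sigma\ge1/D$, the densities of $\nu_i$ at $x$ and $\Psi_\theta(x)$ have ratio $1+o(1)$. A change of variables gives (\ref{eq:transfer}). The Jacobians in the last claim differ by $e^{-\lambda D/2+o(D)}$, and their inverses have norm $e^{o(D)}$.
\end{proof}

We say that $x$ is \emph{regular at $\theta$} if $|x|\le\sqrt N$ and $\tilde x=\Psi_\theta(x)$ is regular. From layer $J$ on, $x$ under $\theta$ and $\tilde x$ under $\theta_0$ have exactly the same trajectory. Lemma \ref{lem:transfer} and (R2) then give, for $d\le J$,
\begin{equation}\label{eq:profile}
U_d(\tilde x)=U_d(x)+o(1),\qquad X_d(\theta,x)=S_D(\tilde x)-U_d(\tilde x)+O(L),\qquad M(\theta,x)=\Lambda(\tilde x)+O(L).
\end{equation}
So training can shift the profile of an example up or down, but does not alter its shape. Integrating along the segment between any $\theta',\theta''\in\mathcal B$ gives, with $S$ the walk of $\tilde x$,
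\begin{equation}\label{eq:displace}
e^{S_D-S_J}\,|h_J(\theta'',x)-h_J(\theta',x)|\le e^{CL}\sum_{d\le J}e^{X_d(\theta,x)-\mu d}\,\|W''_d-W'_d\| .
\end{equation}
Directly from (\ref{eq:step}), a step on an example with profile $X_d$ and level $M$ has
\begin{equation}\label{eq:size}
e^{-\mu d}\|\Delta W_d\|\le\tau e^{X_d-2M}\le e^{G-M}.
\end{equation}
If the example is regular at $\theta$, then $M=\lambda D+o(D)$, and the step has norm at most $e^{-\lambda D+o(D)}$.

\subsection{The Effects of One Step}

A step has to fit its own example without lowering the levels of the unvisited examples too much. The next two lemmas establish this.

\begin{lemma}\label{lem:search}
Let $\theta\in\mathcal B$ be within $e^{-3\lambda D/4}$ of $\theta_0$, let $x$ be regular at $\theta$, and let $|y|\le1$. With probability at least $1-e^{-10L}$, the line search ends with a residual of size at most $e^{-L}/2$.
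\end{lemma}

\begin{proof}
Suppose the residual is not already that small. The whole search segment lies in $\mathcal B$. Along it, $h_J$ changes by $\tau b+O(e^{-2\lambda D+o(D)})$ for a vector $b$. The normalization in (\ref{eq:step}) gives $|\nabla_{h_J}f\cdot b|=1$. By (\ref{eq:displace}) and (\ref{eq:size}), $|b|e^{S_D-S_J}\le e^{CL}$.

Write $A_{n_0,J}b=\beta_0\hat v_{n_0}+b^\perp$ with $b^\perp\perp v_{n_0}$. By (R3), $|b^\perp|e^{S_D-S_{n_0}}\le e^{CL-cD/N}$. Since $|\nabla_{h_{n_0}}f\cdot A_{n_0,J}b|=1$, (R2) gives
\[
e^{-CL}\le|\beta_0|e^{S_D-S_{n_0}}\le e^{CL}.
\]
By (R1), both $S_{n_0}-S_J$ and $S_D-S_{n_0}$ equal $\lambda D/2+o(D)$. Lemma \ref{lem:stable}(a) then shows that $h_{n_0}$ changes by $\tau A_{n_0,J}b+O(e^{-\lambda D+o(D)})$. By Lemma \ref{lem:stable}(b), neither this error nor $\tau b^\perp$ moves the output by more than $o(1)$. So, uniformly for $0\le\tau\le e^G$, the output is
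\[
\mathcal F_{n_0}(h_{n_0}+\tau\beta_0\hat v_{n_0})+o(1).
\]
If $C_1$ is large, (R4) applies with $\beta=e^G\beta_0$. Each draw of $\tau$ therefore reverses the sign of the residual with probability at least $c$. One of the first $L^2/2$ draws does so with the stated probability. By (\ref{eq:displace}) and Lemma \ref{lem:stable}(b), the output is $e^{CG}$-Lipschitz in $\tau$. Bisection then needs $O(G)\le L^2/2$ evaluations.
\end{proof}

\begin{lemma}\label{lem:level}
Let $x$ be regular at both $\theta,\theta'\in\mathcal B$. If $k\ge0$ and $\sum_{d\le J}e^{-\mu d}\|W'_d-W_d\|\le e^{k-M(\theta,x)}$, then
\[
|M(\theta',x)-M(\theta,x)|\le k/10+CL .
\]
\end{lemma}

\begin{proof}
Let $S,A$ and $S',A'$ belong to $\Psi_\theta(x)$ and $\Psi_{\theta'}(x)$. By (\ref{eq:displace}), the two values of $h_J$ differ by at most $e^{k+CL}e^{S_J-S_D}$. Put $n=\max(J,D-\lceil C'(k+L)\rceil)$ with $C'$ large. If $n>J$, the second derivative bound of Lemma \ref{lem:stable}(a) gives
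\[
\|A'_{n,J}-A_{n,J}\|\le\tfrac12e^{S_n-S_J}\le\tfrac12\|A_{n,J}\|.
\]
By (R2) for both inputs, $S'_n-S'_J=S_n-S_J+O(L)$. This is trivially true if $n=J$. Each of the last $D-n$ steps of either walk is $\lambda+O(\eps)$, and $S'_J=S_J+o(1)$. Hence $|S'_D-S_D|\le CL+C\eps(k+L)$, and (\ref{eq:profile}) finishes the proof.
\end{proof}

\subsection{Training Error}\label{sec:error}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\Omega$ be the event, depending only on $(\theta_0,v_0)$, that (\ref{eq:norms}) and the conclusion of Lemma \ref{lem:quenched} hold. Give each example its own random numbers for its line search. For the analysis, cancel any step that would leave $\mathcal B$.

\emph{Unvisited examples stay regular.} Let $\theta_r^{(j)}$ be the iterates when example $j$ is removed from the data. They are independent of $x_j$. If $j$ has not been visited before step $r$, then $\theta_r=\theta_r^{(j)}$. By (\ref{eq:transfer}) and Lemma \ref{lem:regular}, the probability that $\Omega$ holds and $x_j$ is not regular at $\theta^{(j)}_r$ is at most $3e^{-10L}$. We take a union bound over the $m^2$ pairs $(j,r)$.

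Outside these events every step has norm $e^{-\lambda D+o(D)}$ or less. So no step is cancelled, and Lemma \ref{lem:search} applies to each one. We obtain an event $\mathcal E\subset\Omega$ of probability at least $1-2D^{-5}$ on which every line search succeeds, and every example is regular at each $\theta_r$ up to and including the one at which it is chosen. Until the final count we work on $\mathcal E$.

\emph{The levels are nearly increasing.} Let $M_r$ be the level of the example chosen at step $r$. Fix $r$. We claim that for every $r'\ge r$ and every $j$ not visited before step $r'$,
\begin{equation}\label{eq:monotone}
M(\theta_{r'},x_j)-M_r\ \ge\ \tfrac9{10}\bigl(M(\theta_r,x_j)-M_r\bigr)-G\ \ge\ -G .
\end{equation}
The second inequality follows from the selection rule. The first is clear for $r'=r$, and we use induction on $r'$. By the induction hypothesis, steps $r,\dots,r'-1$ have levels at least $M_r-G$. By (\ref{eq:size}), their total weighted size $\sum_de^{-\mu d}\|\Delta W_d\|$ is at most $mJe^{2G-M_r}\le e^{3G-M_r}$. Apply Lemma \ref{lem:level} with $k=M(\theta_r,x_j)-M_r+3G$. Since $3G/10+CL\le G$, the claim follows.

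\emph{An error requires two nearby addresses.} Let $i$ be chosen at step $r$, and let $X^i_d=X_d(\theta_r,x_i)$. Measure changes of $h_J(\cdot,x_i)$ as on the left of (\ref{eq:displace}), with $\theta=\theta_r$. The example's own step causes a change of at most $e^{G+CL}\le e^{2G}/2$. All later steps together cause a change of at most
\[
\Sigma=e^{G+CL}\sum_{r'>r}\ \sum_{d\le J}\exp\bigl(X^i_d+X^{j}_d-2M_{r'}\bigr),
\]
where $j$ is the example chosen at step $r'$ and $X^j_d=X_d(\theta_{r'},x_j)$. If $\Sigma\le1$, Lemma \ref{lem:stable}(b) shows that the later steps change the output on $x_i$ by at most $e^{CG}\Sigma$. This uses the regularity of $x_i$ at $\theta_r$ only.

Suppose that the final error on example $i$ exceeds $e^{-L}=D^{-\ln D}$. Then $\Sigma\ge e^{-CG}$, so for some $r'>r$ and some $d$,
\[
(M_r-X^i_d)+(M_{r'}-X^j_d)+(M_{r'}-M_r)\le CG .
\]
The first two terms are nonnegative and the third is at least $-G$. Each is therefore $O(G)$. By (\ref{eq:monotone}) we also get $0\le M(\theta_r,x_j)-M_r\le CG$. Now fix $H$ to be a sufficiently large multiple of $G$. By (\ref{eq:profile}), with $\tilde x_j=\Psi_{\theta_r}(x_j)$,
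\begin{equation}\label{eq:collision}
d\in I(x_i),\qquad d\in I(\tilde x_j),\qquad|\Lambda(\tilde x_j)-M_r|\le H,
\end{equation}
and both $x_i$ and $\tilde x_j$ are tame.

\emph{Nearby addresses are rare.} Example $j$ is chosen after step $r$. So $\theta_r$, $M_r$ and the index $i$ in (\ref{eq:collision}) are the same as in the run without $j$. Let $K_j$ count the pairs $(r,d)$ that satisfy (\ref{eq:collision}) and the tameness conditions, with these three quantities taken from the run without $j$. This number is defined on all of $\Omega$, and on $\mathcal E$ the number of errors is at most $\sum_jK_j$.

Condition on $(\theta_0,v_0)\in\Omega$ and on the run without $j$, including its data. That run chooses each $i\ne j$ exactly once. By (\ref{eq:transfer}) and the second bound of Lemma \ref{lem:quenched}, the conditional mean of $K_j$ is at most
\[
\sum_{i\ne j}1\{x_i\text{ tame}\}\sum_{d\in I(x_i)}CHp_d\sqrt{N/D}.
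\]
Averaging over the $x_i$ with the first bound of Lemma \ref{lem:quenched} gives
\[
\E\Bigl[1_\Omega\sum_jK_j\Bigr]\le Cm^2H\sqrt{\frac ND}\,\sum_{d\le J}p_d^2\le Cm^2H\sqrt{\frac ND}\;\frac{N^8\ln D}{J}\le\frac{m^2N^{11}}{2D^{3/2}} .
\]
Here we used $J\ge D/(2N)$ and $H\ln D\le C\sqrt N$. The complement of $\mathcal E$ adds at most $2mD^{-5}$ to the expected number of errors. This proves the theorem.
\end{proof}

\section{Discussion}

Theorem \ref{thm} identifies a task for which very great depth is useful to gradient-based training. With a budget of $P$ weights, a narrow Gaussian $\tanh$ network trained by our procedure stores almost all of $P^{3/2}/\mathrm{polylog}\,P$ labels, whereas its linearization does no better than chance on random labels at that sample size. Three features discussed by \citet{sussillo} each play a part. The fluctuations of the log-norm separate the examples. The exponential learning rate schedule spreads them over the trained layers. The extreme sensitivity to the early weights, which they suspected would defeat first-order methods, lets a layer be reused at many scales.

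The result has clear limits. First, it is asymptotic, and its logarithmic factors are far too large for it to say anything about networks of practical size. Second, the weights move by $e^{-\Theta(D)}$, so they must be stored to at least order $D$ digits. By counting, some growth of precision is unavoidable whenever arbitrary labels greatly outnumber weights. Third, the proof uses the greedy order and the line search, and it does not cover stochastic gradient descent with a fixed step size. Fourth, the gain is fixed above one and the inputs contain noise. We do not treat the gain at which the walk itself is unbiased, or worst-case inputs. Finally, the theorem concerns training error only, and gives no generalization or robustness.

Two questions seem especially natural. When $m$ exceeds about $D^{3/4}$, our bound allows some examples to share an address, and we do not know whether a second pass or small batches can remove the resulting errors. We also do not know whether the exponent $3/2$ is the limit for efficient training from a random start, or whether some method can approach the exponent $2$ attained by hand-built rectified networks.

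\end{document}
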